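# Testing for an Unknown Symmetry in $L_1$: Minimax Rates, and When the Search Is Free

Claude

*Autonomous unpublished manuscript*

**Abstract:** We test whether a law is invariant under some unknown member of a family $\mathcal G$ of involutions, against laws at $L_1$ distance at least $\varepsilon$ from each of their images. On a set of $k$ points, suppose that $L=\ln(e|\mathcal G|)\le k^{1/8}$, that two members agree on at most $k/L$ points, and that each fixes at most $k/4$ points. For large $k$ and small $\varepsilon$, we prove that the optimal sample size is of order $k^{2/3}\varepsilon^{-4/3}+(kL)^{1/2}\varepsilon^{-2}$. The first term does not depend on $\mathcal G$, whereas a union bound multiplies it by $L^{1/3}$. For densities on the unit ball of $\mathbb R^d$, $d\ge2$, in a large enough Nikolskii ball of smoothness $s$ in $L_p$, we find the minimax rate for testing symmetry in an unknown hyperplane. It equals the rate for a known hyperplane through the origin exactly when $p<2$ and $s<d(2-p)/(8-2p)$. In that range an unknown centre or axis is free as well. The tests keep their level in finite samples under every law in the null hypothesis.

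**Keywords:** symmetry test; kernel density estimator; minimax testing; $L_1$ distance

**2010 Mathematics Subject Classification:** 62G10; 62C20; 62G07

## §1. Introduction and Main Results

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$ on a space $\mathcal X$. Either $\mathcal X=\mathbb R^d$ and $dx$ is Lebesgue measure, or $\mathcal X$ is finite and $dx$ is the uniform probability. We write $f$ for the density of $\mu$ when it has one. For a nonempty family $\mathcal G$ of involutions preserving $dx$, put $\Delta(f)=\inf_{g\in\mathcal G}\|f-f\circ g\|_1$. We test

$$H_0:\ \mu\text{ is invariant under some }g\in\mathcal G\qquad\text{against}\qquad H_1:\ \Delta(f)\ge\varepsilon. \tag{1}$$

Fix $\alpha,\beta\in(0,1/2)$. A test is *successful* if its error probability is at most $\alpha$ throughout $H_0$ and at most $\beta$ throughout $H_1$.

He and Gao [1] and Xu, Ding and Zhou [2] studied the single involution $x\mapsto-x$ through the process $f_n(x)-f_n(-x)$, where $f_n$ is a kernel estimator with bandwidth $h$. Building on Gao [3], paper [2] gives moderate deviations of this process in $L_1(\mathbb R^d)$, at scales above its typical size $(nh^d)^{-1/2}$. This leaves two questions about the test. How small an asymmetry can be detected? And what is lost when the centre, axis or mirror is unknown? Tests with an estimated centre or mirror appear in [4, 5], but we know of no minimax rate for an unknown mirror. For the related problem of two curves equal up to a shift, Collier [6] found the rate up to a logarithmic factor.

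For a single $g$, (1) is essentially a two-sample problem. For Hölder densities the separation rate is $n^{-2s/(4s+d)}$ (Ingster [7], Arias-Castro et al. [8]). On $k$ points the optimal sample size is of order $k^{2/3}\varepsilon^{-4/3}+k^{1/2}\varepsilon^{-2}$ (Batu et al. [9], Chan et al. [10]). The standard way to handle a family is to combine a tail bound for each member with a union bound. Diakonikolas et al. [11] showed that error probability $e^{-L}$ requires, and is achieved with, order

$$k^{2/3}L^{1/3}\varepsilon^{-4/3}+\big((kL)^{1/2}+L\big)\varepsilon^{-2}$$

observations. With $L=\ln(e|\mathcal G|)$, this is the best earlier bound that we know for (1). We show that the factor $L^{1/3}$ can be removed when distinct members seldom agree, and that the factor $L^{1/2}$ cannot.

Let $n^*$ be the least sample size admitting a successful test. We use the following conditions.

**(A1)** $|\mathcal X|=k$, $L:=\ln(e|\mathcal G|)\le k^{1/8}$, and two distinct members of $\mathcal G$ agree on at most $k/r$ points, where $1\le r\le\infty$.

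**(A2)** $r\ge L$, and each member of $\mathcal G$ fixes at most $k/4$ points.

**Theorem 1** There are positive $k_0,\varepsilon_0,c,C$, depending only on $\alpha,\beta$, such that the following holds for $k\ge k_0$ and $0<\varepsilon\le\varepsilon_0$.

(i) Under (A1),
$$n^*\le C\Big[\frac{k^{2/3}(1+L/r)^{1/3}}{\varepsilon^{4/3}}+\frac{(kL)^{1/2}}{\varepsilon^2}\Big]. \tag{2}$$

(ii) Under (A1) and (A2),
$$n^*\asymp\frac{k^{2/3}}{\varepsilon^{4/3}}+\frac{(kL)^{1/2}}{\varepsilon^2}. \tag{3}$$

(iii) Let $N_0\ge1$ be an integer with $L=\ln(eN_0)\le k^{1/8}$, let $1\le r\le L$, and suppose the first term in (2) is the larger. Then some family of $N_0$ involutions satisfies (A1) and has $n^*\ge ck^{2/3}(L/r)^{1/3}\varepsilon^{-4/3}$.

**Remark 2** By (3), the search over $\mathcal G$ costs only a constant factor when $\varepsilon\ge(L^3/k)^{1/4}$. By (iii), this can fail when $r$ is much smaller than $L$. For symmetry about an unknown centre on $\mathbb Z_k$, that is $g(x)=\theta-x$, we get $n^*\asymp k^{2/3}\varepsilon^{-4/3}+(k\ln k)^{1/2}\varepsilon^{-2}$.

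**Corollary 3** Let $\Gamma$ be a nonempty family of permutations of $k$ points with $L=\ln(e|\Gamma|)\le k^{1/8}$, any two of which agree on at most $k/L$ points. Given samples from $f$ and $f'$, consider testing $f'=f\circ\tau$ for some $\tau\in\Gamma$ against $\min_\tau\|f'-f\circ\tau\|_1\ge\varepsilon$. For large $k$ and small $\varepsilon$, the optimal sample size has the order (3).

This covers equality up to translation on every large finite group.

Now let $\mathcal X=\mathbb R^d$, $s>0$, $1\le p\le\infty$ and $\ell=\lfloor s\rfloor+1$. Write $B(x,a)$ for a closed Euclidean ball and $\nabla_y^\ell$ for the $\ell$-th difference with step $y$. Let $\mathcal F$ be the class of densities vanishing outside $B(0,1)$ such that $\|\nabla_y^\ell f\|_p\le R|y|^s$ for all $y$. Let $\varepsilon_n^*$ be the infimum of the $\varepsilon$ for which a successful test exists when $H_1$ is restricted to $\mathcal F$. The null hypothesis is not restricted.

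**(A3)** Each $g\in\mathcal G$ is the orthogonal reflection through an affine subspace of dimension less than $d$ that meets $B(0,1)$. At least one of these subspaces contains $0$.

Central, axial and mirror symmetries are all included. Put $s_*=d(2-p)/(8-2p)$ for $p<2$, and $s_*=0$ for $p\ge2$.

**Theorem 4** Assume (A3) and $R\ge R_0(s,p,d)$. The following holds as $n\to\infty$, with constants depending only on $s,p,d,R,\alpha,\beta$.

(i) If $s<s_*$, then for every such $\mathcal G$,
$$\varepsilon_n^*\asymp n^{-\frac{(4-p)s}{(4-p)s+(3-p)d}}.$$

(ii) Let $s\ge s_*$. If $\mathcal G$ has one member, then $\varepsilon_n^*\asymp n^{-2s/(4s+d)}$. If $\mathcal G$ contains the reflections through all $j$-dimensional linear subspaces, for some $1\le j\le d-1$, then
$$\varepsilon_n^*\asymp\big(\sqrt{\ln n}/n\big)^{2s/(4s+d)}.$$

**Remark 5** For $p=1$, part (i) gives the rate $n^{-3s/(3s+2d)}$ for $s<d/6$, which is slower than the classical rate. The lower bounds use only null densities in $\mathcal F$. The logarithmic upper bound in (ii) holds for every $\mathcal G$ satisfying (A3), but we claim its sharpness only for the families named. The tests depend on $s$ and $p$, and we do not study their running time.

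## §2. Proof of Theorem 1

The test eliminates members of $\mathcal G$ in two rounds and rejects if none is left. Each round uses a weighted $L_2$ statistic, with weights built from a preliminary sample to damp points of large mass. If few members survive the first round, the union bound in the second is cheap. If many survive, then $\mu$ is nearly invariant under all of them. The images of one sample under these members then serve as a much larger sample, and the improved weights pay for the union bound.

The weights are a form of the flattening of Diakonikolas and Kane [12]. The split, studentized statistic is of the kind used by Kim and Ramdas [13], and its calibration by symmetry goes back to Efron [14]. The reuse of the survivors is the new step.

In the upper bounds, $n$ is the size of each of six independent subsamples. An event is *likely* if, given the subsamples used earlier, it has probability at least $1-\beta/5$. Each proof uses at most five such events. We write $\|Y\|_{(t)}=(\mathsf E|Y|^t)^{1/t}$. For a binomial variable $N$ with mean $\lambda$,

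$$\mathsf E\frac1{1+N}\le\frac1\lambda,\qquad \mathsf E\frac1{(1+N)^2}\le\frac2{\lambda^2},\qquad \mathsf P(N<\lambda/2)\le e^{-\lambda/8}. \tag{4}$$

We define a round for both sections at once. Let $\kappa(x,y)=k1_{\{x=y\}}$ on a finite set. On $\mathbb R^d$, let $\kappa(x,y)=h^{-d}K((x-y)/h)$ with $K$ radial, and let $k=h^{-d}$. Put

$$T_g\nu(x)=\int[\kappa(x,y)-\kappa(gx,y)]\,\nu(dy).$$

A round uses weights $0\le w_g\le1$ determined by earlier data, and two new samples $(X_i)$, $(X_i')$ with empirical measures $\mu_n,\mu_n'$. Set

$$\phi_g(y)=\int w_g(x)\,T_g\mu_n(x)\,[\kappa(x,y)-\kappa(gx,y)]\,dx,$$
$$Z_g=\frac1n\sum_i\phi_g(X_i'),\qquad V_g=\frac1{n^2}\sum_i\phi_g(X_i')^2.$$

We say that $g$ *survives* if $Z_g<z\sqrt{V_g}+n^{-2}$, where $z=\sqrt{2/\alpha}$.

Since $\kappa(gx,gy)=\kappa(x,y)$, we have $\phi_g\circ g=-\phi_g$. If $\mu$ is $g$-invariant, the $\phi_g(X_i')$ are therefore conditionally independent and symmetric. Hence $\mathsf E(Z_g^2/V_g)\le1$, with $0/0=0$, and $g$ is eliminated with probability at most $\alpha/2$. **Every test with at most two rounds thus has level $\alpha$.**

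To study the power, write $Z_g=D_g+\Lambda_g+\Lambda_g'+U_g$, where

$$D_g=\int w_g(T_g\mu)^2,\qquad \Lambda_g=\int w_g\,T_g\mu\;T_g(\mu_n-\mu),\qquad U_g=\int w_g\,T_g(\mu_n-\mu)\,T_g(\mu_n'-\mu),$$

and $\Lambda_g'$ is $\Lambda_g$ with $\mu_n'$ in place of $\mu_n$.

**Lemma 6** Let $\mathcal E\subset\mathcal X^2$ satisfy $\int1_{\mathcal E}(x,y)dx\le C/k$ for all $y$, and let $|G_1|,|G_2|\le Ck1_{\mathcal E}$. Put $\Phi(x)=k\int1_{\mathcal E}(x,y)\mu(dy)$. Suppose $0\le w\le1$, $w\Phi\le A_\infty$ and $\int w^2\Phi^2\le A_2$. Define

$$\xi_1=\int G_1(\cdot,y)(\mu_n-\mu)(dy),\qquad \xi_2=\int G_2(\cdot,y)(\mu_n'-\mu)(dy),\qquad \delta(t)=\frac{tA_\infty}n+\frac{t^2k}{n^2}.$$

Then for $t\ge2$ and any deterministic $u$,

$$\Big\|\int w\xi_1\xi_2\Big\|_{(t)}\le C\Big(\frac{\sqrt{tkA_2}}n+\delta(t)\Big),\qquad \Big\|\int wu\xi_1\Big\|_{(t)}\le C\Big(\delta(t)\int wu^2\Big)^{1/2}.$$

**Proof** Let $\Psi(y,y')=\int w(x)G_1(x,y)G_2(x,y')dx$. Then $|\Psi|\le Ck$, and the $\mu$-integral of $|\Psi|$ in either variable is at most $CA_\infty$. So the operator norm of $\Psi$ on $L_2(\mu)$ is at most $CA_\infty$, by Schur's test. Also the $\mu$-integral of $\Psi^2$ in either variable is at most $CkA_\infty$. By Cauchy–Schwarz,
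$$\Psi(y,y')^2\le Ck^3\int w^2\,1_{\mathcal E}(x,y)1_{\mathcal E}(x,y')\,dx,$$
so $\iint\Psi^2d\mu\,d\mu\le CkA_2$. Up to constants, these bounds pass to the kernel $\tilde\Psi$ obtained by centring $\Psi$ in both variables.

We have $\int w\xi_1\xi_2=n^{-2}\sum_{i,j}\tilde\Psi(X_i,X_j')$. The inequality of Giné, Latała and Zinn [15, Theorem 3.3], in moment form, states that

$$\Big\|\sum_{i,j}\tilde\Psi(X_i,X_j')\Big\|_{(t)}\le C\big(t^{1/2}n\|\tilde\Psi\|_{L_2(\mu^2)}+tn\|\tilde\Psi\|_{\rm op}+t^{3/2}n^{1/2}\Sigma+t^2\|\tilde\Psi\|_\infty\big),$$

where $\Sigma^2$ is the supremum of the $\mu$-integrals of $\tilde\Psi^2$ in one variable. This gives the first bound, because $t^{3/2}(kA_\infty/n^3)^{1/2}\le\delta(t)$.

The second variable is $\int\psi\,d(\mu_n-\mu)$ with $\psi(y)=\int wuG_1(x,y)dx$. Cauchy–Schwarz gives $\psi(y)^2\le Ck\int w^2u^21_{\mathcal E}(x,y)dx$. Hence $\|\psi\|_\infty^2\le Ck\int wu^2$ and $\int\psi^2d\mu\le CA_\infty\int wu^2$. Bernstein's inequality completes the proof. □

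**Lemma 7** Let $S\subset\mathcal G$, $n\ge4z^2$ and $\sigma\ge n^{-2}$. Suppose that

$$\Big\|\sup_{g\in S}|U_g|\Big\|_{(2)}\le\sigma,\qquad \Big\|\sup_{g\in S}\frac{|\Lambda_g|}{\sqrt{D_g+\sigma}}\Big\|_{(2)}\le\sqrt\sigma. \tag{5}$$

Then it is likely that every survivor in $S$ has $D_g\le C\sigma$.

**Proof** Put $v_g=\sqrt{\sigma(D_g+\sigma)}\ge\sigma$ and $\bar\phi_g=\int\phi_g\,d\mu=D_g+\Lambda_g$. Since $Z_g-\bar\phi_g=\Lambda_g'+U_g$, the variable $Y=\sup_S|Z_g-\bar\phi_g|/v_g$ has $\|Y\|_{(2)}\le2$. Take independent random signs $\zeta_i$. Desymmetrization, conditionally on $\mu_n$, gives

$$\mathsf E\sup_S\frac{\sum_i(\phi_g(X_i')-\bar\phi_g)^2}{n^2v_g^2}\le\mathsf E\sup_S\frac{\big(\sum_i\zeta_i(\phi_g(X_i')-\bar\phi_g)\big)^2}{n^2v_g^2}\le4\mathsf EY^2.$$

By Markov's inequality it is likely that, for all $g\in S$, both $Z_g\ge D_g-Cv_g$ and $\sqrt{V_g}\le Cv_g+D_g/\sqrt n$. A survivor then has $D_g\le Cv_g$, which implies $D_g\le C\sigma$. □

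**Proof of Theorem 1(i)** For a function $q\ge1$, take $w_g=1/(q+q\circ g)$. By Cauchy–Schwarz,

$$\|f-f\circ g\|_1^2\le2D_g\int q. \tag{6}$$

Lemma 6 applies with $\mathcal E=\{(x,y):y\in\{x,gx\}\}$, $A_\infty=2\sup f/q$ and $A_2=4\int f^2/q^2$. Take $t=2\ln(e|S|)$, so that $|S|^{1/t}\le2$. Then (5) holds with

$$\sigma=C\big(\sqrt{kA_2\ln(e|S|)}/n+\delta(L)\big). \tag{7}$$

Put $\sigma_*=k(1+L/r)^{1/2}n^{-3/2}+\sqrt{kL}/n$. If $n$ is a large multiple of the bracket in (2), then $n\ge k^{2/3}$ and $\sigma_*/\varepsilon^2$ is as small as we wish. By (6), it suffices to show that the final survivors have $D_g\le C\sigma_*$, for a weight with $\int q\le6$.

*First round.* Let $N(x)$ be the number of points of a preliminary sample that equal $x$. Put $n_0=\min(n,k)$ and $q=1+(n_0/n)N$. Then $\int q\le2$ and $q\ge(n_0/n)(1+N)$. By (4), $\mathsf E\int f^2/q^2\le\mathsf E\int f^2/q\le k/n_0$. Also by (4), it is likely that $n\mu\{x\}\le2N(x)+C\ln k$ for all $x$. So we may assume

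$$A_2\le Ck/n_0,\qquad A_\infty\le C(k/n_0)\ln k.$$

Since $L\le k^{1/8}$ and $n\ge k^{2/3}$, this gives $\delta(L)\le Ckn^{-3/2}$ if $n\le k$, and $\delta(L)\le C\sqrt{kL}/n$ if $n>k$. When $n>k$, (7) and Lemma 7 finish the proof in one round. When $n\le k$, they show that the set $S$ of survivors is likely to satisfy

$$D_g\le CkL^{1/2}n^{-3/2}\qquad(g\in S). \tag{8}$$

*Second round.* Let $n\le k$ and $S\ne\emptyset$. Put $M=\lfloor\min(|S|,L,r,k/n)\rfloor$ and choose distinct $g_1,\dots,g_M\in S$. Let $O(x)=\{g_1x,\dots,g_Mx\}$, and let $N'(x)$ count the points of a new sample in $O(x)$. Define

$$q'(x)=q(x)+\frac M{|O(x)|}+\sum_jN(g_jx)+N'(x).$$

Cauchy–Schwarz gives $M^2\le|O(x)|\cdot\#\{(i,j):g_ix=g_jx\}$. By (A1), therefore, $\int M/|O(x)|\,dx\le1+M/r\le2$. Each of the last two terms of $q'$ has integral at most $Mn/k\le1$. Thus $\int q'\le6$. Since $q'\ge q$, the bounds on $A_\infty$ and $\delta(L)$ remain valid.

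Put $f_*=\min(f,f\circ g_1,\dots,f\circ g_M)$. We have $q'\ge q+q\circ g_j$ for each $j$, so (8) gives

$$\int\frac{(f-f_*)^2}{q'^2}\le\sum_jD_{g_j}\le CMkL^{1/2}n^{-3/2}\le\frac{Ck}{nM}.$$

The last step uses $M^2L^{1/2}\le k^{5/16}\le n^{1/2}$.

Next, $N'(x)$ is binomial with mean at least $n|O(x)|f_*(x)/k$, and $q'^2\ge(M/|O(x)|)(1+N')$. By (4), the conditional expectation of $f_*^2/q'^2$ is at most $kf_*/(nM)$. So it is likely that

$$\int f^2/q'^2\le Ck/(nM).$$

Run the second round on $S$ with the weight $q'$. The definition of $M$ gives $\ln(e|S|)/M\le2(1+L/r+Ln/k)$. Hence (7) holds with $\sigma\le C\sigma_*$, and Lemma 7 completes the proof. □

For the lower bounds we draw a function $F\ge0$ with $\int F\ge1/2$ from a null prior or an alternative prior, and observe a Poisson process of intensity $4nF\,dx$. With probability $1-O(1/n)$ it has at least $n$ points, and $n$ of them chosen at random form a sample from $F/\int F$. So no successful test exists for large $n$ if two conditions hold:

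- under each prior, $F/\int F$ satisfies the corresponding hypothesis with probability $1-o(1)$;
- the $\chi^2$ divergence between the two mixture laws is below a small constant.

The next lemma uses a cycle expansion of the kind familiar from hidden matching problems [16]. The one after it is a version of the heavy and light construction of [9, 10].

**Lemma 8** Consider $k'$ identical cells, each carrying a Poisson process of intensity $\lambda_+$ or $\lambda_-$ according to its sign. Let $\mathcal G_0$ be a family of involutions of the cells with $L_0=\ln(e|\mathcal G_0|)\le\sqrt{k'}$, any two of which agree on at most $k'/L_0$ cells. Let $Q$ be the law of the data under independent uniform signs. Let $P_g$ be the law under uniformly chosen $g$-invariant signs, and $\bar P$ the average of the $P_g$. If $\rho=\int(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2$ satisfies $k'\rho^2\le cL_0$ with $c\le1/2$, then $\chi^2(\bar P\|Q)\le Cc$.

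**Proof** Let $p_\pm$ be the two likelihoods in a cell $\omega$, and put $y_\omega=(p_+-p_-)/(p_++p_-)$. Under $Q$ the $y_\omega$ are i.i.d. and centred, with $\mathsf Ey_\omega^2\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\rho$. Moreover $dP_g/dQ=\prod(1+y_\omega y_{g\omega})$, the product running over the transpositions of $g$.

The transpositions of $g$ and $g'$ form a multigraph of degree at most two. In the expansion of $\mathsf E_Q[(dP_g/dQ)(dP_{g'}/dQ)]$, only unions of cycles contribute. A cycle with $j$ vertices contributes a factor at most $1+\rho^j$. For $g\ne g'$ there are at most $k'/L_0$ double edges, and all other cycles have $j\ge4$. So the expectation is at most $\exp(k'\rho^2/L_0+k'\rho^4)\le e^{2c}$. For $g=g'$ it is at most $e^{cL_0}$. Hence
$$\chi^2(\bar P\|Q)\le e^{2c}-1+(e^{cL_0}-1)e^{1-L_0}\le Cc.\qquad\square$$

**Lemma 9** A *site* consists of an even number $m$ of cells $\omega$, each carrying a function $\psi_\omega$ with $\int\psi_\omega=0$. With probability $\pi$ the site is *heavy* and has intensity $\lambda_1$. Otherwise it is *light* and has intensity $\lambda_0+\sum\zeta_\omega\psi_\omega$, with signs $\zeta_\omega$. Suppose that:

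- $\lambda_0,\lambda_1>0$ are constant on the support of each $\psi_\omega$;
- $\int(\lambda_1-\lambda_0)^2/\lambda_1\le C$;
- $\theta=\int\psi_\omega^2/\lambda_1$ does not depend on $\omega$, and $m\theta^2\le C$.

Let $P_0$ be the law of the data under independent uniform signs. Let $P_\tau$ be the law when the signs are uniform subject to being equal along a perfect matching $\tau$. Let $P'$ be the law under any distribution of the signs. Then

$$\int\frac{(dP_\tau-dP_0)^2}{dP'}\le\frac{Cm\theta^2}\pi.$$

**Proof** Poisson laws satisfy $\int d\Pi_\lambda\,d\Pi_{\lambda'}/d\Pi_{\lambda_1}=\exp\int(\lambda-\lambda_1)(\lambda'-\lambda_1)/\lambda_1$. For two light intensities, the exponent equals $\int(\lambda_1-\lambda_0)^2/\lambda_1+\theta\langle\zeta,\zeta'\rangle$. The heavy parts cancel in $P_\tau-P_0$, and $P'\ge\pi\Pi_{\lambda_1}$. Averaging over the signs bounds the integral by
$$C\pi^{-1}\big(\cosh^{m/2}(2\theta)-\cosh^m\theta\big)\le C\pi^{-1}\big(e^{m\theta^2}-1\big).\qquad\square$$

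**Proof of Theorem 1(ii)** The upper bound follows from (i). For the lower bound, let $a\le1/2$ be a large constant multiple of $\varepsilon$.

*The second term.* Take the points as cells and $F(x)=1+a\zeta_x$, with the priors of Lemma 8. Here $\rho\le8na^2/k$, so the divergence is small for $n=\lfloor c\sqrt{kL}/a^2\rfloor$.

Under the alternative prior, for each $g$ the count
$$\mathcal D_g=\#\{x:F(x)\ne F(gx)\}$$
has mean at least $3k/8$. By the bounded differences inequality and a union bound, $\min_g\mathcal D_g\ge ck$ with probability $1-o(1)$. Then $\Delta(F/\int F)\ge ca\ge\varepsilon$.

*The first term.* We may assume it is the larger one, in which case it is at most $k$. We use the following construction, here with $m=2$ and in (iii) with larger $m$. A cell is a pair of points, on which $\psi^\circ_\omega$ takes the values $+1$ and $-1$. Set
$$F=1+a\sum\zeta_\omega\psi^\circ_\omega\ \text{ on a light site},\qquad F=1+\frac k{nm}\ \text{ on a heavy site},$$
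and $F=1$ off the sites. Sites are independent, and $\pi=nm/k$ is required to be at most $1/2$.

Distinct values of $F$ differ by at least $a$. With probability $1-o(1)$ there are at most $n$ heavy sites, and then $1\le\int F\le3$. Lemma 9 applies with $\psi_\omega=4na\psi^\circ_\omega$ and $\theta\le8m(na/k)^2$. Summed over the sites, its bound is at most

$$Cmn^3a^4/k^2. \tag{9}$$

Fix $g_0\in\mathcal G$ and group its transpositions in twos. The transpositions $\{x,g_0x\}$ and $\{x',g_0x'\}$ give a site with cells $\{x,x'\}$ and $\{g_0x,g_0x'\}$, where $\psi^\circ=+1$ at $x$ and $g_0x$. Use equal signs within each site under the null prior, and independent signs under the alternative. By (9) and independence, the divergence is small for $n=\lfloor ck^{2/3}a^{-4/3}\rfloor$.

Each $g\in\mathcal G$ moves at least $k/2-2$ points that lie in sites. Under the alternative, such a point has $F(x)\ne F(gx)$ with probability at least $1/4$. Indeed, its site is light with probability at least $1/2$. Then either $gx$ is the other point of its cell, or the sign of that cell is independent of $F(gx)$. Each site affects at most eight terms of $\mathcal D_g$, so $\min_g\mathcal D_g\ge ck$ with probability $1-o(1)$, as before. □

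**Proof of Theorem 1(iii)** We use a random coding argument, as in [17]. Take $m=2\lceil4r\rceil$ and $n=\lfloor ck^{2/3}(L/r)^{1/3}a^{-4/3}\rfloor$. The hypothesis on the two terms gives $n\le Cck/r$, so $\pi\le1/2$ for small $c$.

Form $\lfloor k/(2m)\rfloor$ sites. Index each half of the cells of a site by $\mathbb Z_{m/2}$, and consider the $m/2$ matchings $j\leftrightarrow j+i$ between the halves. A choice of one matching per site defines an involution that preserves the values of $\psi^\circ$ and fixes the leftover points. Draw $N_0$ such involutions independently and uniformly.

Two of them agree on a whole site with probability $2/m\le1/(4r)$, and otherwise nowhere on it. By Chernoff's bound, with probability at least $1-N_0^2e^{-ck/r^2}=1-o(1)$ every pair agrees on fewer than $k/r$ points.

Let $P_g$ be the law of the data when the signs are matched according to $g$. Let $\bar P$ be its average over the $N_0$ members drawn. Let $Q$ be its average over all choices of matchings; this defines the alternative prior. On one site $Q=\mathsf E_\tau P_\tau$, so
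$$\mathsf E_\tau\chi^2(P_\tau\|Q)\le\mathsf E_\tau\int\frac{(dP_\tau-dP_0)^2}{dQ}.$$
By independence and (9),

$$\mathsf E\chi^2(\bar P\|Q)\le N_0^{-1}\big(e^{Cmn^3a^4/k^2}-1\big)\le e^{1-L}\big(e^{Cc^3L}-1\big),$$

which is small. Fix a realization that satisfies (A1) and has small divergence.

Consider the alternative prior and a member $g$. With probability at least $1/4$, a given site is light and has a matching different from that of $g$. In that case any two cells paired by $g$ have independent signs. So $\mathcal D_g$ has mean at least $ck$, and it is a sum of independent terms bounded by $2m$. It falls below half its mean with probability at most $e^{-ck/m}$. A union bound finishes the proof. □

**Proof of Corollary 3** On two copies of the space, each $\tau$ defines an involution exchanging $(x,2)$ and $(\tau x,1)$. This family satisfies (A1) and (A2). The equal mixture of $f$ and $f'$ has $\Delta=\min_\tau\|f'-f\circ\tau\|_1$, which gives the upper bound.

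Conversely, let a law on the two copies have masses $m_1,m_2$ and conditional densities $f,f'$. Then $\Delta\le2|m_1-m_2|+\min_\tau\|f'-f\circ\tau\|_1$. So a two-sample test at distance $\varepsilon/2$, preceded by a test of $m_1=m_2$ on $C\varepsilon^{-2}$ observations, solves (1) with slightly larger errors. For large $k$, the lower bound follows from Theorem 1(ii). □

## §3. Proof of Theorem 4

The test has the same structure as before. Two points need further work: $\mathcal G$ may be a continuum, and the weights must use the smoothness of $f$. Throughout, $n$ is large. Put

$$h=n^{-\frac{4-p}{(4-p)s+(3-p)d}}\ \text{ in case (i)},\qquad h=\big(\sqrt{l_n}/n\big)^{\frac2{4s+d}}\ \text{ in case (ii)},$$

where $l_n=1$ if $\mathcal G$ has one member and $l_n=\ln n$ otherwise. With $k=h^{-d}$, we must prove $\varepsilon_n^*\asymp h^s$. In both cases $\sqrt k/n\le h^{2s}$. In case (i),

$$n/k=h^{d/(4-p)-s}, \tag{10}$$

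which is a negative power of $n$.

**Proof of the upper bounds** A class with $p>2$ is contained in a class with $p=2$, so we assume $p\le2$. Let $\varphi$ be a smooth radial probability density supported in $B(0,1/\ell)$. Put

$$K=\sum_{j=1}^\ell(-1)^{j+1}\binom\ell j j^{-d}\varphi(\cdot/j),\qquad K_a=a^{-d}K(\cdot/a).$$

Then $K_a*f-f=\pm\int\varphi(y)\nabla^\ell_{-ay}f\,dy$. For $f\in\mathcal F$ and $a\le1$, its norms in $L_p$ and $L_1$ are therefore at most $Ca^s$.

*Step 1: a round over a continuum.* Identify an affine map with its coefficients in $\mathbb R^{d^2+d}$, with the maximum norm. Partition $\mathcal G$ into *blocks* by half-open cubes of side $h/C$. Choose $C$ so that any two maps in one cube differ by at most $h$ on $B(0,4)$. Pick a representative in each block, and write $\bar g$ for that of $g$. For $q\ge1$, set

$$w_g=\frac{1_{B(0,4)}}{q+q\circ\bar g},\qquad \Theta(x)=k\mu(B(x,2h)).$$

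The survivors form a relatively open subset of each block. All choices below can thus be made measurably from a countable dense set.

Use either kernel, $\varphi$ or $K$. On a block's cube, for $|x|\le4$ and $\nu\in\{0,1\}^{d^2+d}$, the function $h^{|\nu|}\partial_g^\nu[\kappa(x,y)-\kappa(gx,y)]$ is bounded by $Ck$. It vanishes unless $y\in B(x,2h)\cup B(\bar gx,2h)$. So Lemma 6 applies, with $A_\infty=2\sup\Theta/q$ and $A_2=4\int\Theta^2/q^2$, to each term in the Leibniz expansion of $h^{|\nu|}\partial^\nu U_g$.

The supremum of $|U_g|$ on the cube is at most the sum over $\nu$ of the averages of $h^{|\nu|}|\partial^\nu U_g|$ on the cube. If $S$ meets $\mathcal N$ blocks, the choice $t=2\ln(e\mathcal N)$ gives the first part of (5) with

$$\sigma=C\big(\sqrt{kA_2\ln(e\mathcal N)}/n+\delta(\ln n)\big). \tag{11}$$

Here we used $\mathcal N\le n^C$.

Within a block, $D_g$ and $\Lambda_g$ are Lipschitz in $g$ with constant $Ck^2/h$. A net of $n^C$ points therefore approximates both to within $n^{-2}$. Lemma 6 on this net, with $t=C\ln n$, gives the second part of (5).

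Finally, $T_g\mu$ is supported in $B(0,4)$. If the kernel is $K$ and $\int_{B(0,4)}(q+q\circ\bar g)\le C$, then

$$\|f-f\circ g\|_1\le C\sqrt{D_g}+Ch^s. \tag{12}$$

It therefore suffices to reach $\sigma\le Ch^{2s}$ in the last round, with such a weight.

*Step 2: the first weight.* Put $a_j=2^jh$. Let $J\ge0$ be least with $na_J^d\ge1$, and put $H=a_J$. Let $N(x)$ count the points of a preliminary sample in $B(x,3H)$, and set $q=1+N/(nH^d)$. Then $\int(q-1)\le C$.

Cover $B(0,1)$ by $O(n)$ lattice cubes of diameter $H$, and apply (4) to each. It is likely that $n\mu(B(x,2h))\le2N(x)+C\ln n$ for all $x$. On this event $A_\infty\le C(H/h)^d\ln n$, and so

$$\delta(\ln n)\le C(1/n+k/n^2)\ln^2n=o(h^{2s}).$$

Write $\langle u\rangle(x)=k\int_{B(x,2h)}u$. Decompose $\Theta=\langle f\rangle=\sum_{j=0}^{J+1}u_j$, where

$$u_0=\langle f-K_h*f\rangle,\qquad u_j=\langle(K_{a_{j-1}}-K_{a_j})*f\rangle\quad(1\le j\le J),\qquad u_{J+1}=\langle K_H*f\rangle.$$

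For $j\le J$ we have $\|u_j\|_p\le Ca_j^s$ and $|u_j(x)|\le Ca_j^{-d}\mu(B(x,3H))$. Since $q\ge(1+N)/(nH^d)$, (4) gives

$$\mathsf E(u_j^2/q^2)\le C\min\big(u_j^2,(H/a_j)^{2d}\big)\le C|u_j|^p(H/a_j)^{d(2-p)}.$$

Likewise $\mathsf E(u_{J+1}^2/q^2)\le C1_{B(0,2)}$. Put
$$I_j=\int u_j^2/q^2,\qquad b=h^{sp}(H/h)^{d(2-p)},\qquad \gamma=d(2-p)-sp.$$
We have shown that

$$\mathsf EI_j\le Cb2^{-j\gamma}\quad(j\le J),\qquad \mathsf EI_{J+1}\le C. \tag{13}$$

*Step 3: case (ii).* If $J=0$, then $b\le1$. Otherwise $H^d\le2^d/n\le Ch^{2s+d/2}$, so $b\le Ch^{(4-p)(s-s_*)}\le C$.

The sum $\sum_{j\le J}(b2^{-j\gamma})^{1/2}$ is bounded. For $\gamma>0$ it is a convergent geometric sum, and for $\gamma\le0$ it is at most $(J+1)H^{sp/2}$. So it is likely that $A_2\le C$. One round with the kernel $K$ has $\sigma\le C\sqrt{kl_n}/n+o(h^{2s})\le Ch^{2s}$, as required.

*Step 4: case (i).* Now $\gamma>0$ and $H^d\asymp1/n$. By (10),

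$$b\asymp h^{sp}(k/n)^{2-p}=h^{-2(s_*-s)},\qquad \sqrt{kb}/n\asymp h^{2s}.$$

By (13) and Markov's inequality, it is likely that $I_j\le Cb2^{-j\gamma/2}$ for all $j\le J$ and $I_{J+1}\le C$. In particular $A_2\le Cb$. Run the first round with the nonnegative kernel $\varphi$. By (11), it is likely that all members of the survivor set $S$ satisfy $D_g\le Ch^{2s}\sqrt{\ln n}$.

Suppose $S\ne\emptyset$, and put $M_0=\lceil(\ln n)^{2d/\gamma}\rceil$. Let $M\le M_0$ be the largest integer such that $S$ contains $g_1,\dots,g_M$ at mutual distances greater than $M^3h$. If $M<M_0$, then $S$ is covered by $M$ balls of radius $(M+1)^3h$, so it meets at most $CM^C$ blocks. Whether or not $M<M_0$, we get

$$\ln(e\mathcal N)\le CM^{\gamma/(2d)}. \tag{14}$$

Let $\Omega$ be the set of $x\in B(0,2)$ with $|g_ix-g_jx|\le8h$ for some $i\ne j$. Some coordinate of $g_i-g_j$ is an affine function with a coefficient exceeding $M^3h$ in absolute value. So each pair contributes volume at most $CM^{-3}$, and $\Omega$ has volume at most $C/M$.

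Put $\iota=M$ on $\Omega$ and $\iota=1$ elsewhere. Let $N'(x)$ count the points of a new sample in $\bigcup_jB(g_jx,4h)$. Define

$$W_j(x)=k\int_{B(x,3h)}(q+q\circ\bar g_j),\qquad q'=q+\frac1M\sum_jW_j+\iota\,(1+N').$$

By (10), $\int\iota N'\le CM^2n/k=o(1)$. Thus $q'$ is a constant plus a function of bounded integral, as (12) requires. Also $q'\ge q$, so the bound on $\delta(\ln n)$ still holds.

Put $\Theta^+(x)=k\int_{B(x,3h)}\varphi_h*f$. Since $\varphi\ge0$, we have $\Theta(x)\le\Theta^+(x)\le k\mu(B(x,4h))$. Let
$$\Theta_*=\min(\Theta,\Theta^+\circ g_1,\dots,\Theta^+\circ g_M).$$
For $x\in B(0,2)$, Cauchy–Schwarz and the first-round quantities give

$$\big(\Theta^+(x)-\Theta^+(g_jx)\big)^2\le W_j(x)\;k\int_{B(x,3h)}w_{g_j}(T_{g_j}\mu)^2.$$

The function $\Theta$ vanishes off $B(0,2)$, and $q'^2\ge W_j/M$. Therefore

$$\int\frac{(\Theta-\Theta_*)^2}{q'^2}\le CM\sum_jD_{g_j}=o(1). \tag{15}$$

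Choose $i$ with $2^{id}\le M<2^{(i+1)d}$; then $i\le J$. Write $\Theta=v+v'$ with $v=\sum_{j\le i}u_j$. The bounds on the $I_j$ give

$$\int v'^2/q'^2\le C\big(1+bM^{-\gamma/(2d)}\big). \tag{16}$$

Off $\Omega$, the balls defining $N'(x)$ are disjoint for $x\in B(0,2)$. Hence $\iota\,\mathsf EN'\ge(nM/k)\Theta_*$ everywhere, where $\mathsf E$ refers to the new sample. By (4) and $\|v\|_p\le C(2^ih)^s$,

$$\mathsf E\int\frac{\min(\Theta_*,|v|)^2}{q'^2}\le\int\min\Big(v^2,\frac{2k^2}{n^2M^2}\Big)\le C\|v\|_p^p\Big(\frac k{nM}\Big)^{2-p}\le CbM^{-\gamma/d}. \tag{17}$$

We have $\Theta\le(\Theta-\Theta_*)+\min(\Theta_*,|v|)+|v'|$. Since $b$ is of the order of a positive power of $n$ and $M\le M_0$, (15)–(17) show that it is likely that
$$\int\Theta^2/q'^2\le CbM^{-\gamma/(2d)}.$$
Run the second round on $S$ with the weight $q'$ and the kernel $K$. By (11) and (14), $\sigma\le C\sqrt{kb}/n+o(h^{2s})\le Ch^{2s}$. Lemma 7 and (12) complete the proof. □

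**Proof of the lower bounds** Let $f_0$ be a smooth radial density supported in $B(0,1)$, equal to a positive constant on $B(0,1/2)$. Let $\psi\ne0$ be smooth and radial, supported in $B(0,1/2)$, with vanishing moments of all orders less than $\ell$. Let $0\le\chi\le1$ be smooth and radial, supported in $B(0,1)$, and equal to $1$ on $B(0,1/2)$.

The cells are $k'\asymp k$ disjoint balls $\omega$ of radius $h$ in $B(0,1/2)$. Write $\psi^\circ_\omega$ and $\chi_\omega$ for the translates of $\psi(\cdot/h)$ and $\chi(\cdot/h)$ to $\omega$. Put $a=c_1h^s$ and

$$F=f_0+au+\frac kn\sum_{\omega\text{ heavy}}\chi_\omega,\qquad u=\sum_{\omega\text{ light}}\zeta_\omega\psi^\circ_\omega.$$

Under the alternative prior, the signs are independent and uniform.

*Case (i).* Take $g_0\in\mathcal G$ fixing $0$, and place the cells in pairs exchanged by $g_0$. Each pair is a site, heavy with probability $\pi=c_2(na/k)^p$, where $c_2\le1$. Under the null prior, the two signs of a site are equal.

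Lemma 9 applies with $m=2$, $\lambda_0=4nf_0$, $\lambda_1=\lambda_0+4k\sum\chi_\omega$ and $\theta\le C(na/k)^2$. By (10), the sum of its bounds over all sites is at most
$$Cc_2^{-1}k(na/k)^{4-p}=Cc_1^{4-p}/c_2.$$
We choose $c_2$ below, and then take $c_1$ small enough to make the divergence small.

Since $\pi\to0$ and $\pi k\to\infty$, with probability $1-o(1)$ there are at most $C\pi k$ heavy cells. The heavy part of $F$ then has $L_p$ norm at most $Ca$ and $L_1$ norm at most $Cc_2a$.

*Case (ii).* All cells are light. If $\mathcal G$ has one member, take $\mathcal G_0=\mathcal G$ and place the cells in pairs as above.

For the larger families, let $\mathcal G_0$ consist of $m_0=\lfloor c/h\rfloor$ maps. They act on the first two coordinates as the reflections of a regular $m_0$-gon. On the other coordinates they act by one fixed diagonal matrix of signs, chosen so that the fixed subspaces have dimension $j$. They generate a dihedral group of order $2m_0$. For small $c$, a fundamental wedge of this group contains of order $h^{1-d}$ disjoint balls of radius $h$ inside $B(0,1/2)$. Take these balls and their images as cells. Distinct members of $\mathcal G_0$ then agree on no cell.

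In both constructions $L_0\asymp l_n$. Lemma 8 applies with $\rho\le Cna^2/k$, so that $k'\rho^2\le Cc_1^4l_n$. The divergence is small for small $c_1$.

*Smoothness.* For bumps on disjoint cells, with coefficients $t_\omega$,

$$\Big\|\nabla_y^\ell\sum t_\omega\psi^\circ_\omega\Big\|_p\le C\min(1,|y|/h)^\ell\,\Big\|\sum t_\omega\psi^\circ_\omega\Big\|_p,$$

and the same holds for $\chi_\omega$. Under either prior, therefore, $1\le\int F\le2$ and $F/\int F\in\mathcal F$ with probability $1-o(1)$, provided $R\ge R_0$. Under the null prior, $F$ is invariant under a member of $\mathcal G$.

*Separation.* Under the alternative prior, condition on a set of heavy cells obeying the bound above. Then $\int u^2\ge c$. The vanishing moments give $\int u\,(f_0-f_0\circ g)=O(h^\ell)=o(a)$, uniformly in $g$. Hence

$$\|u\|_\infty\|F-F\circ g\|_1\ge\int u\,(F-F\circ g)\ge a\Big(c-\int u\,(u\circ g)-Cc_2-o(1)\Big).$$

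The mean of $\int u\,(u\circ g)$ is $\sum_{\omega\text{ light}}\int\psi^\circ_\omega(\psi^\circ_\omega\circ g)$. Only cells meeting the fixed subspace of $g$ contribute, so this mean is $O(h)$. Changing one sign changes the integral by at most $C/k$, and the integral is Lipschitz in $g$ with constant $C/h$. The bounded differences inequality on a net of mesh $h^2$ now shows that $\sup_{g\in\mathcal G}\int u\,(u\circ g)\le c/2$ with probability $1-o(1)$.

For small $c_2$ we obtain $\Delta(F/\int F)\ge c'a$, and hence $\varepsilon_n^*\ge c''h^s$. □
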